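# Least-Squares Multiclass Classification with Arbitrarily Many Classes: A Sharp Non-asymptotic View

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers are routinely trained on label sets whose size is comparable to the feature dimension, or even to the number of samples. Exact formulas for their test error, however, are typically proved for a fixed number of classes. We remove this restriction for the least-squares classifier on Gaussian mixtures. For any number of classes $k$, any class means and any class sizes, on both sides of the interpolation threshold, we give explicit formulas for the correlation matrices of the classifier and for its class-wise and total errors. The approximation error is controlled by $\log k$ and an effective dimension. The fixed-$k$ theorem of Thrampoulidis, Oymak and Soltanolkotabi is a special case. We also answer, for least squares, their question of whether its predictions survive when $k$ grows. For orthogonal means they do, up to $k=d$. For general means, balanced classes and dimension proportional to the sample size $n$, they do when $k=o(n^{2/3})$, and they can be wrong by a constant once $k$ is of order $n^{2/3}$.

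## 1 Introduction

In language modeling, retrieval and face recognition, the number of labels is large and many labels are seen only a few times. A theory for such problems should answer some basic questions. *What is the error on each class when the number of classes is comparable to the sample size? What changes when a class has a single training example? How many classes can a formula derived for fixed $k$ tolerate?*

Thrampoulidis, Oymak and Soltanolkotabi [1] showed that the test error of a linear multiclass classifier is determined by its intercepts and two $k\times k$ correlation matrices. Their Theorem 3.2 gives the limits of these quantities for least squares (LS) on a Gaussian mixture, with $k$ and the Gram matrix of the means fixed and $d/n\to\gamma<1$. Their experiments with orthogonal means suggested that the predictions stay accurate for large $k$, and they left this open [1, Sections 5 and 7].

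Entrywise limits cannot settle the question. The entries vanish as $k$ grows, the means must grow for classification to remain possible, and the error is a Gaussian integral in growing dimension.

**Contributions.**

- We characterize the intercepts and correlation matrices of LS for every $k\le n$, with non-asymptotic *relative* error bounds (Theorem 3.1). The means and class sizes are arbitrary, and minimum-norm LS is included.
- We characterize the class-wise and total errors in the same generality (Theorem 3.2). The fixed-$k$ formula needs three corrections: a renormalized noise level, an effective dimension, and a class-dependent covariance.
- We show that $k\asymp n^{2/3}$ is the exact scale at which the fixed-$k$ prediction stops being valid uniformly over the means (Proposition 3.3). For orthogonal means it remains valid up to $k=d$ (Proposition 3.4).

**Related Work.** The closest work is [1]. For fixed $k$, Loureiro et al. [2] extended it to general convex losses and covariances. Ghane, Malik and Hassibi [3] recently proved a matrix version of the convex Gaussian min-max theorem, again for a fixed number of classes. These results cover more losses than ours, but they do not let $k$ grow.

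For growing $k$, Abramovich and Pensky [4] give separation conditions for accurate classification after feature selection. The papers [5, 6, 7] study when the error of minimum-norm interpolation tends to zero or one, with sharp exponents for the bi-level model in [7]. Tsiolis et al. [8] obtain order-wise scaling laws for gradient training with cross-entropy. Our aim is the value of the error for arbitrary means.

Technically, we study the pseudoinverse of an information-plus-noise matrix. Our fixed-point equation is that of Dozier and Silverstein [9] at the origin. Hachem et al. [10] approximate bilinear forms of the resolvent for proportional dimensions and a normalized mean matrix of bounded norm. We need relative estimates without these restrictions, as well as a joint Gaussian approximation for many bilinear forms. We use block linearization as in [11], Gaussian integration by parts and the Poincaré inequality as in [12], Stein kernels [13, 14], and the smoothing of maxima from [15, 16].

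**Notation.** We write $[k]=\{1,\dots,k\}$, $e_j$ for standard basis vectors, $\mathbf 1$ for the all-ones vector, $\dagger$ for the pseudoinverse and $Q$ for the standard Gaussian tail. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Throughout, $L=\log(ek)$. The positive constants $C,c_0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameter $\eta$ of Assumption 1.

## 2 Problem formulation

### 2.1 Data model

There are $k\ge2$ classes with deterministic means $M=[\mu_1\cdots\mu_k]\in\mathbb R^{d\times k}$. The training set has $n_c\ge1$ points from class $c$, and $n=\sum_cn_c$. With one-hot label matrix $\mathbf Y\in\mathbb R^{k\times n}$, the features are
$$\mathbf X=M\mathbf Y+\mathbf Z,$$
where $\mathbf Z$ has i.i.d. $\mathcal N(0,1)$ entries. A general noise variance reduces to this case by rescaling. Random labels are handled by conditioning, as explained after Theorem 3.2. Set
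$$\pi_c=\frac{n_c}{n},\quad P=\operatorname{diag}(\pi)-\pi\pi^T,\quad \Sigma_{\mu,\mu}=M^TM,\quad \bar\mu_c=\mu_c-M\pi,$$
and let $S=MPM^T=\sum_c\pi_c\bar\mu_c\bar\mu_c^T$ be the between-class covariance.

### 2.2 Classification algorithm

The LS classifier $(\widehat W,\widehat b)$ minimizes $\|W\mathbf X+b\mathbf 1^T-\mathbf Y\|_F^2$. If there are several minimizers, we take the one with the smallest $\|W\|_F$. Its correlation matrices are $\Sigma_{w,\mu}=\widehat WM$ and $\Sigma_{w,w}=\widehat W\widehat W^T$.

### 2.3 Class-wise and total test classification error

For a fresh $z\sim\mathcal N(0,I_d)$, and test weights $\rho_c\ge0$ with $\sum_c\rho_c\le1$, let
$$\mathbb P_{e|c}=\mathbb P_z\big\{\arg\max\big(\widehat W(\mu_c+z)+\widehat b\big)\ne c\big\},\qquad \mathbb P_e=\sum_c\rho_c\mathbb P_{e|c}.$$
Both are functions of the training set. Unless stated otherwise, $\rho=\pi$.

### 2.4 High-dimensional regime

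Let $p=\min(d,n-1)$, $N=\max(d,n-1)$, $m=N-p$ and $\gamma=d/n$. We only require that the problem stay away from the interpolation threshold.

**Assumption 1.** $m\ge\eta N$ for a constant $\eta>0$.

In particular, $\gamma$ may tend to zero or to infinity, and $k$ may exceed $d$.

## 3 Results for Gaussian Mixture Model

### 3.1 Intercepts and correlation matrices

Let $\lambda_1,\dots,\lambda_p$ be the $p$ largest eigenvalues of $nS$. Define $\kappa$, the *effective dimension* $D$, and $\theta$ by
$$\frac m\kappa+\sum_{i=1}^p\frac1{\kappa+\lambda_i}=1,\qquad D=\sum_{i=1}^p\Big(\frac{\kappa}{\kappa+\lambda_i}\Big)^2,\qquad\theta=\frac m{m+D}.\tag{3.1}$$
By monotonicity, the first equation has a unique positive solution, and it lies in $(m,N]$. Counting zero eigenvalues, and separately applying Jensen's inequality, gives
$$D\ \ge\ \max\Big\{p-\operatorname{rank}S,\ \ p\Big(1+\frac{2\operatorname{tr}S}{\eta d}\Big)^{-2}\Big\}.\tag{3.2}$$
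So $D\asymp\min(n,d)$ for all means if $k\le p/2$, and for all $k$ if the average mean energy is $O(d)$.

Let $T=(I_k+\frac n\kappa P\Sigma_{\mu,\mu})^{-1}$ and define
$$W^\star=nPM^T(nS+\kappa I)^{-1},\qquad b^\star=T\pi,\qquad\Sigma^\star_{w,\mu}=W^\star M=I-T,$$
$$\Sigma^\star_{w,w}=\begin{cases}\frac nm\,(T-\theta T^2)P,&d<n-1,\\[2pt] \frac nm\,TP,&d>n-1.\end{cases}$$
Write $\|v\|_\star^2=v^T\Sigma^\star_{w,w}v$.

**Theorem 3.1.** *Under Assumption 1, for all $v,v'\in\mathbb R^k$, $u\in\mathbb R^d$ and $2\le q\le c_0D$,*
$$\begin{aligned}
\|v^T(\widehat b-b^\star)\|_q&\le C\sqrt{q/D}\;\|v\|_\star\,(1+\|M\pi\|),\\
\|v^T(\widehat W-W^\star)u\|_q&\le C\sqrt{q/D}\;\|v\|_\star\,\|u\|,\\
\|v^T(\Sigma_{w,w}-\Sigma^\star_{w,w})v'\|_q&\le C\sqrt{q/D}\;\|v\|_\star\,\|v'\|_\star .
\end{aligned}$$

Taking $u=\mu_c$ controls the columns of $\Sigma_{w,\mu}$.

**A fixed number of classes.** Suppose $k$ and $\Sigma_{\mu,\mu}$ are fixed and $\gamma$ tends to a limit in $(0,1)$. Then $\kappa/n\to1$, $D/d\to1$ and $\theta=1-\gamma+o(1)$. With $T_0=(I+P\Sigma_{\mu,\mu})^{-1}$, the formulas reduce to
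$$b^0=T_0\pi,\qquad\Sigma^0_{w,\mu}=I-T_0,\qquad\Sigma^0_{w,w}=\frac\gamma{1-\gamma}T_0P+(T_0-T_0^2)P.\tag{3.3}$$
This is Theorem 3.2 of [1]. Indeed, in the notation of that paper, $I-T_0=PV\Sigma\Delta^{-1}\Sigma V^T$ and $(T_0-T_0^2)P=PV\Sigma\Delta^{-2}\Sigma V^TP$.

### 3.2 Test error

With many classes, the fluctuations of $\widehat W\bar\mu_c$ can be as large as the test noise. To describe them, let
$$h_c=\bar\mu_c^T(nS+\kappa I)^{-1}\bar\mu_c,\qquad h_c'=\kappa\,\bar\mu_c^T(nS+\kappa I)^{-2}\bar\mu_c,\qquad \zeta_c=(T-T^2)(e_c-\pi),$$
$$\Gamma_c=\begin{cases}\frac nm\big[h_cT-\theta(h_c-h'_c)T^2\big]P-\frac\theta m\zeta_c\zeta_c^T,&d<n-1,\\[2pt] \frac nm\big[h_cT-\theta h'_c(T-T^2)\big]P-\frac\theta m\zeta_c\zeta_c^T,&d>n-1.\end{cases}$$
The proofs show that $\Sigma^\star_{w,w}$ and $\Gamma_c$ are positive semidefinite. Our prediction for the class-wise error is
$$\mathbb P^\star_{e|c}=\mathbb P\big\{\arg\max(b^\star+\Sigma^\star_{w,\mu}e_c+g)\ne c\big\},\qquad g\sim\mathcal N(0,\Sigma^\star_{w,w}+\Gamma_c).\tag{3.4}$$
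Let $\varrho$ be the smallest nonnegative number such that $\sum_c\rho_c\bar\mu_c\bar\mu_c^T\preceq\varrho(S+I)$. Note that $\varrho\le\max_c\rho_c/\pi_c$.

**Theorem 3.2.** *Under Assumption 1, for every number of classes, all means and all class sizes,*
$$\max_c\big|\mathbb E\,\mathbb P_{e|c}-\mathbb P^\star_{e|c}\big|\le C\Big(\frac{L^5}{D}\Big)^{1/6},$$
$$\mathbb E\Big|\mathbb P_e-\sum_c\rho_c\mathbb P^\star_{e|c}\Big|\le C\Big(\frac{L^5}{D}\Big)^{1/6}+C\Big(\frac{\varrho L}{D}\Big)^{1/2}.$$

For $\rho=\pi$ we have $\varrho\le1$. The total error therefore concentrates around its prediction whenever $L^5=o(D)$, even with one training point per class. Taking $\rho=e_c$ gives a concentration bound for a single class, with $\varrho\le\min(1/\pi_c,\|\bar\mu_c\|^2)$.

**Random labels.** Suppose the labels are i.i.d. from a prior $\rho$ on $K$ classes. An absent class has score zero while the scores sum to one, so it is never predicted. Conditionally on the labels, the theorem applies to the observed classes. For $t\ge2$, the event $1\le n_c<n\rho_c/t$ forces $n\rho_c>t$ and $n_c<n\rho_c/2$. Chernoff's bound then gives $\mathbb P\{\varrho>t\}\le Ke^{-t/8}$, for every prior.

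### 3.3 When is the fixed-$k$ formula accurate?

Let $\mathbb P^0_{e|c}$ be the prediction of [1], that is, (3.4) with the parameters (3.3) and without $\Gamma_c$. Let $\mathbb P^0_e=\sum_c\pi_c\mathbb P^0_{e|c}$.

**Proposition 3.3.** *Let $n_c=n/k$ for all $c$, and let $n\to\infty$ with $d/n$ tending to a limit in $(0,1)$.*

*(i) If $k=o(n^{2/3})$, then $\sup_M\max_c\mathbb E|\mathbb P_{e|c}-\mathbb P^0_{e|c}|\to0$.*

*(ii) If $k\le d$ is a multiple of four and $\liminf k/n^{2/3}>0$, there are means with $\|\mu_c\|^2\le5k/2$ for which*
$$\mathbb P^0_e\to\tfrac14,\qquad\text{whereas}\qquad\mathbb P_e\le\tfrac12Q\big(c_0k^{3/2}/n\big)+o_P(1).$$

For $k\gg n^{2/3}$, the fixed-$k$ formula can thus predict an error of $1/4$ while the true error tends to zero. Orthogonal means are more forgiving.

**Proposition 3.4.** *Let $d\to\infty$ under Assumption 1, with $2\le k\le d<n-1$, $\Sigma_{\mu,\mu}=\mu^2I$, $0<\mu^2\le d$ and uniform $\rho$. Suppose that either $n_c=n/k$ for all $c$, or the labels are i.i.d. uniform and $n/(kL^5)\to\infty$. Then, for i.i.d. standard Gaussians $G_j$,*
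$$\mathbb P_e-\mathbb P\Big\{G_0+\max_{j\in[k-1]}G_j\ge u_{\rm LS}\Big\}\xrightarrow{P}0,\qquad u_{\rm LS}=\mu^2\sqrt{\frac{1-\gamma}{\mu^2+k\gamma}}.$$

This extends Proposition 3.3 of [1]. It covers the scaling $n\asymp kd$ of the large-$k$ experiment in that paper.

## 4 Proof outline: key ideas and challenges

The complete proofs are in the appendix. They have four steps.

**Step I: Reduction to a pseudoinverse.** After centering, $\widehat W$ is a deterministic linear function of $(A+Z)^\dagger$, where $A$ is deterministic and $Z$ is Gaussian. This treats all classes at once. The difficulty is that $A$ may have full rank and arbitrarily large singular values.

**Step II: Relative estimates.** We introduce two norms adapted to $A$ and measure every error in them. This gives Theorem 3.1 with constants independent of the means.

**Step III: Joint fluctuations.** The integration by parts that identifies the mean of $\widehat W\bar\mu_c$ also gives an approximate Stein kernel for it. The kernel concentrates around $\Gamma_c$, which yields a Gaussian approximation with logarithmic dependence on $k$.

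**Step IV: Averaging over classes.** We apply the Poincaré inequality to the total error directly. Summing over classes inside the gradient produces the matrix $S$, which the pseudoinverse cancels. No concentration of individual class-wise errors is needed.

## 5 Future Directions

We have not treated weighted LS or the multinomial logit model of [1], and we do not expect the exponent $1/6$ to be optimal. Ridge regularization and class-dependent covariances lead to systems of fixed-point equations, whose stability would have to be controlled uniformly in the means. Non-Gaussian noise is another natural direction.

## A Preliminaries

### A.1 Gaussian tools

Let $Z$ be a standard Gaussian matrix, and write $\partial_{ij}=\partial/\partial Z_{ij}$. For $F$ in the Gaussian Sobolev space $W^{1,q}$ with $q\ge2$, Pisier's inequality [17] states that
$$\|F-\mathbb EF\|_q\le C\sqrt q\,\big\|\,\|\nabla F\|_F\big\|_q.\tag{A.1}$$
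For a matrix-valued $U\in W^{1,2}$, put $\mathfrak d(U)=\langle Z,U\rangle-\sum_{ij}\partial_{ij}U_{ij}$. Integration by parts gives
$$\mathbb E[F\,\mathfrak d(U)]=\mathbb E\langle U,\nabla F\rangle,\qquad\mathbb E\,\mathfrak d(U)=0.\tag{A.2}$$
Nazarov's inequality [18, Theorem 1] states that a centered Gaussian vector $\xi\in\mathbb R^k$ with all variances at least one satisfies
$$\mathbb P\{\xi\le y+s\mathbf 1\}-\mathbb P\{\xi\le y\}\le s(\sqrt{2\log k}+2)\qquad(y\in\mathbb R^k,\ s>0).\tag{A.3}$$

### A.2 A comparison lemma

The following is the smoothing argument of [15, 16], with a remainder term added.

**Lemma A.1.** *Let $\xi\sim\mathcal N(0,\Gamma)$ have at most $k$ coordinates, with $\Gamma_{jj}\ge1$. Suppose the integrable random objects $F,\tau,r$ satisfy*
$$\mathbb E[F_j\varphi(F)]=\sum_l\mathbb E[\tau_{jl}\,\partial_l\varphi(F)]+\mathbb E[r_j\varphi(F)]$$
*for every $j$ and every bounded smooth $\varphi$ with bounded gradient. Let $\Delta=\mathbb E\max_{j,l}|\tau_{jl}-\Gamma_{jl}|+\mathbb E\max_j|r_j|$. Then*
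$$\sup_y|\mathbb P\{F\le y\}-\mathbb P\{\xi\le y\}|\le C(\Delta L^2)^{1/3}.$$
*In particular, this applies to $F\sim\mathcal N(r,\tau)$.*

**Proof.** We may assume $\Delta\le1$ and that $\xi$ is independent of $(F,\tau,r)$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $s>0$, set
$$H(x)=\psi\Big(\frac1L\log\sum_je^{L(x_j-y_j)/s}\Big).$$
Then $1\{x\le y\}\le H(x)\le1\{x\le y+2s\mathbf 1\}$. Also $\sum_j|\partial_jH|\le C/s$ and $\sum_{j,l}|\partial_{jl}H|\le CL/s^2$. For $F_t=\sqrt tF+\sqrt{1-t}\,\xi$,
$$\frac d{dt}\mathbb EH(F_t)=\frac12\sum_{j,l}\mathbb E[(\tau_{jl}-\Gamma_{jl})\partial_{jl}H(F_t)]+\frac1{2\sqrt t}\sum_j\mathbb E[r_j\partial_jH(F_t)].$$
Integrate over $t\in(0,1)$, for both $y$ and $y-2s\mathbf 1$, and use (A.3). The supremum is at most $C(\Delta L/s^2+\Delta/s+s\sqrt L)$. Take $s=\Delta^{1/3}L^{1/6}$, or let $s\to0$ if $\Delta=0$. ∎

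## B The pseudoinverse of a shifted Gaussian matrix

Let $X=A+Z\in\mathbb R^{p\times N}$, where $A$ is arbitrary and deterministic, $Z$ is standard Gaussian, and $m=N-p\ge\eta N$. Define $\kappa,D,\theta$ by (3.1) from the eigenvalues of $AA^T$. Put
$$G=(XX^T)^{-1},\qquad\Pi=I-X^\dagger X,\qquad R=(AA^T+\kappa I)^{-1},\qquad B=(A^TA+\kappa I)^{-1}.$$
Then $\operatorname{tr}\Pi=m$, $\Pi X^\dagger=0$, $X^{\dagger T}X^\dagger=G$ and $BA^T=A^TR$. By (3.1), $\operatorname{tr}B=1$, $\operatorname{tr}R=1-m/\kappa$ and $D=\kappa^2\operatorname{tr}R^2$. With $\delta=\kappa/m-1$, and by Cauchy–Schwarz for the last bound,
$$\kappa\asymp m\asymp N,\qquad1-\theta\asymp D/N,\qquad D\le\kappa\operatorname{tr}R,\qquad\delta\asymp\operatorname{tr}R\lesssim\sqrt{D/N}.\tag{B.1}$$

We assume that $D$ exceeds a large constant, since both theorems are otherwise vacuous or trivial. We write $\xi\prec b$ if $\|\xi\|_q\le Cb$ for all $2\le q\le c_0D$, where $b$ may contain a power of $q$. By Hölder's inequality, such bounds can be multiplied at the cost of decreasing $c_0$. We do this a bounded number of times.

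### B.1 Linearization and a priori bounds

On $\mathbb R^N\times\mathbb R^p$, define
$$\mathcal G=\begin{bmatrix}I&X^T\\X&0\end{bmatrix}^{-1}=\begin{bmatrix}\Pi&X^\dagger\\X^{\dagger T}&-G\end{bmatrix},\qquad
\mathcal M=\begin{bmatrix}\frac\kappa mI&A^T\\A&-mI\end{bmatrix}^{-1}=\begin{bmatrix}mB&BA^T\\AB&-\frac\kappa mR\end{bmatrix}.$$
Then
$$\mathcal G-\mathcal M=\mathcal G\mathcal E\mathcal M=\mathcal M\mathcal E\mathcal G,\qquad\mathcal E=\begin{bmatrix}\delta I&-Z^T\\-Z&-mI\end{bmatrix}.\tag{B.2}$$
Subscripts $1,2$ denote the two blocks. For a vector $f$ with $\alpha=\mathcal Mf$, define the norms
$$[f]_1=\|\alpha_1\|+\sqrt N\|\alpha_2\|,\qquad[f]_2=\frac{\sqrt D}N\|\alpha_1\|+\|\alpha_2\|,$$
and set $\nu(f,\tilde f)=[f]_1[\tilde f]_2+[f]_2[\tilde f]_1$. Since $D\le N$,
$$\sqrt N\,[f]_2\le[f]_1\le\frac N{\sqrt D}[f]_2.\tag{B.3}$$

**Lemma B.1.** *Let $\Lambda=2+(2\|Z\|^2+\kappa)\|G\|$. Then $\|G\|\prec1/N$, $\Lambda\prec1$, $G\preceq\Lambda R$ and $\operatorname{tr}G^2\prec D/N^2$. For deterministic $f$ and $i=1,2$, we have $\|(\mathcal Gf)_i\|\prec[f]_i$.*

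**Proof.** We bound $\|G\|$ by testing against a Gaussian vector, as in [19]. For a fixed unit vector $y$, the quantity $1/(y^TGy)$ is the squared distance from $X^Ty$ to the independent subspace $X^T(y^\perp)$. It therefore stochastically dominates a $\chi^2_{m+1}$ variable. For $\ell=\lfloor m/4\rfloor$ and an independent $g\sim\mathcal N(0,I_p)$, this gives
$$(2\ell-1)!!\;\mathbb E\|G\|^\ell\le\mathbb E(g^TGg)^\ell\le(p+2\ell)^\ell(2/m)^\ell .$$
Since $(2\ell-1)!!\ge(\ell/e)^\ell$, we obtain $\|G\|=\|X^\dagger\|^2\prec1/N$. The standard bound $\|Z\|\prec\sqrt N$ then gives $\Lambda\prec1$.

Next, $AA^T+\kappa I\preceq2XX^T+(2\|Z\|^2+\kappa)I\preceq\Lambda XX^T$. Hence $G\preceq\Lambda R$ and $\operatorname{tr}G^2\le\Lambda^2\operatorname{tr}R^2$.

For the last claim, (B.2) gives
$$\begin{aligned}(\mathcal Gf)_1&=\alpha_1+\Pi(\delta\alpha_1-Z^T\alpha_2)-X^\dagger(Z\alpha_1+m\alpha_2),\\(\mathcal Gf)_2&=\alpha_2+X^{\dagger T}(\delta\alpha_1-Z^T\alpha_2)+G(Z\alpha_1+m\alpha_2).\end{aligned}$$
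By (B.1), there is a random variable $\Lambda'\prec1$ such that, simultaneously for all $f$,
$$\|(\mathcal Gf)_1\|\le\Lambda'[f]_1,\qquad\|(\mathcal Gf)_2\|\le\Lambda'[f]_2+\|GZ\alpha_1\|.\tag{B.4}$$
It remains to show that $\|Gz\|\prec\sqrt D/N$ when $z=Za$ and $a$ is a deterministic unit vector.

Let $w=A^TRz$, so that $\|w\|\le\|R^{1/2}z\|$. Apply (B.4) to $f=(0,z)$ and use $G^2\preceq\Lambda\|G\|R$:
$$\|Gz\|\lesssim\Lambda'\Big(\frac{\sqrt D}N\|w\|+\|Rz\|\Big)+(\Lambda\|G\|)^{1/2}\|R^{1/2}Zw\|.$$
Since $q\le D\le\kappa\operatorname{tr}R$, inequality (A.1) gives $\|Rz\|\prec\sqrt D/N$ and $\|R^{1/2}z\|\prec\sqrt{\operatorname{tr}R}\le1$.

Finally, $Zw=Z(I-aa^T)w+z\,(a^Tw)$. Given $z$, the first summand is a centered isotropic Gaussian vector with coordinate variance at most $\|w\|^2$. Hence $\|R^{1/2}Zw\|\prec\operatorname{tr}R\lesssim\sqrt{D/N}$, which completes the proof. ∎

**Derivatives.** We have $\partial_{ij}\mathcal G=-\mathcal GJ_{ij}\mathcal G$, where $J_{ij}(y_1,y_2)=((y_2)_ie_j,\,(y_1)_je_i)$. In particular,
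$$\nabla(f^T\mathcal G\tilde f)=-(\mathcal Gf)_2(\mathcal G\tilde f)_1^T-(\mathcal G\tilde f)_2(\mathcal Gf)_1^T.\tag{B.5}$$
Any $N-1$ columns of $X$ almost surely have rank $p$, so $\mathcal G$ is smooth along almost every coordinate line. Together with the moment bound on $\|G\|$, this justifies our uses of (A.1) and (A.2).

### B.2 Bilinear forms

Fix deterministic $f,\tilde f$. Write $\alpha=\mathcal Mf$, $\tilde\alpha=\mathcal M\tilde f$, $\beta=\mathcal G\tilde f$ and $\nu=\nu(f,\tilde f)$. For a vector $y$ and a symmetric block matrix $\mathcal K$, define
$$\begin{aligned}U(y)&=y_2\alpha_1^T+\alpha_2y_1^T,\\ \ell(\mathcal K,y)&=\operatorname{tr}\mathcal K_{22}\,\alpha_1^Ty_1+\operatorname{tr}\mathcal K_{11}\,\alpha_2^Ty_2+\alpha_1^T\mathcal K_{12}y_2+y_1^T\mathcal K_{12}\alpha_2,\\ r(y)&=(\delta-\operatorname{tr}G)\,\alpha_1^Ty_1+\alpha_1^TX^\dagger y_2+y_1^TX^\dagger\alpha_2 .\end{aligned}$$
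Direct expansion, using $\operatorname{tr}\Pi=m$, gives
$$\alpha^T\mathcal Ey=-\langle Z,U(y)\rangle-\ell(\mathcal G,y)+r(y).\tag{B.6}$$
Moreover, a term $-\mathcal KJ_{ij}y'$ in $\partial_{ij}y$ contributes $-\ell(\mathcal K,y')$ to $\sum_{ij}\partial_{ij}U(y)_{ij}$. Taking $y=\beta$ and using (B.2), we obtain the exact identity
$$f^T(\mathcal G-\mathcal M)\tilde f=-\mathfrak d(U(\beta))+r(\beta).\tag{B.7}$$

**Lemma B.2.** *The following bounds hold.*

*(i) $\operatorname{tr}G-\delta\prec\sqrt q/N$.*

*(ii) $r(\beta)\prec\sqrt{q/D}\,\nu$ and $f^T(\mathcal G-\mathcal M)\tilde f\prec\sqrt q\,\nu$.*

*(iii) For $i=1,2$ and deterministic $y$ in block $i$, $\;y^T((\mathcal G-\mathcal M)f)_i\prec\sqrt{q/D}\,\|y\|\,[f]_i$.*

**Proof.** (i) We have $\|\nabla\operatorname{tr}G\|_F^2=4\operatorname{tr}G^3\prec N^{-2}$. So $\operatorname{tr}G-\delta'\prec\sqrt q/N$, where $\delta'=\mathbb E\operatorname{tr}G$.

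The derivation of (B.7) did not use the equation defining $\kappa$. It therefore also holds with $\kappa'=m(1+\delta')\asymp N$, $\delta'$ and $B'=(A^TA+\kappa'I)^{-1}$ in place of $\kappa$, $\delta$ and $B$. Sum that identity over $f=\tilde f=(e_j,0)$, take expectations and divide by $m$:
$$1-\operatorname{tr}B'=\mathbb E[(\delta'-\operatorname{tr}G)\operatorname{tr}(B'\Pi)]+\mathbb E\operatorname{tr}(B'X^\dagger X^{\dagger T}).$$
The right side is $O(1/N)$, because $0\le\operatorname{tr}(B'\Pi)\le1$ and $\|B'\|\le1/\kappa'$. The left side equals $\operatorname{tr}(B-B')=(\kappa'-\kappa)\operatorname{tr}(BB')$. Since $\dim\ker A\ge m$, we have $\operatorname{tr}(BB')\ge m/(\kappa\kappa')\gtrsim1/N$. Hence $|\kappa'-\kappa|\lesssim1$ and $|\delta'-\delta|\lesssim1/N$.

(ii) By (i), Lemma B.1 and (B.3),
$$r(\beta)\prec\frac{\sqrt q}N[f]_1[\tilde f]_1+\frac\nu{\sqrt N}\lesssim\sqrt{q/D}\,\nu .$$
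This bounds the mean of (B.7). By (B.5) its gradient has norm $\prec\nu$, so (A.1) gives the second bound.

(iii) The formula for $\mathcal M$ gives $[(y,0)]_1\lesssim\|y\|$ and $[(0,y)]_2\lesssim\|y\|/N$. By (B.3),
$$\nu((y,0),f)\lesssim\|y\|[f]_1/\sqrt N,\qquad\nu((0,y),f)\lesssim\|y\|[f]_2/\sqrt D.$$
Now apply (ii). ∎

### B.3 Cross-correlations

Inner products of first blocks reduce to bilinear forms, since $\Pi^2=\Pi$ and $X^{\dagger T}X^\dagger=G$. For these, Lemma B.2(ii) and (B.3) give
$$f^T(\mathcal G-\mathcal M)\tilde f\prec\sqrt{q/N}\,[f]_1[\tilde f]_1.\tag{B.8}$$
For second blocks, define
$$\mathcal Q=(\mathcal Gf)_2^T(\mathcal G\tilde f)_2,\qquad\mathcal Q^\star(f,\tilde f)=\frac\kappa m\alpha_2^T\tilde\alpha_2+\frac{(1-\theta)\kappa^2}{m^3}\alpha_1^T\tilde\alpha_1 .$$
By (B.1), $\mathcal Q^\star(f,f)\asymp[f]_2^2$. Substituting the formula for $\mathcal M$ gives
$$\mathcal Q^\star((a,0),(a',0))=\frac1ma^T(\kappa B-\theta\kappa^2B^2)a',\qquad\mathcal Q^\star((a,0),(0,y))=-\frac{\theta\kappa^2}{m^2}a^TB^2A^Ty.\tag{B.9}$$

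**Lemma B.3.** $\mathcal Q-\mathcal Q^\star(f,\tilde f)\prec\sqrt{q/D}\,[f]_2[\tilde f]_2$.

**Proof.** Put $\epsilon=[f]_2[\tilde f]_2/\sqrt D$ and $\mathcal K=\mathcal G\operatorname{diag}(0,I)\,\mathcal G$. Then
$$\operatorname{tr}\mathcal K_{11}=\operatorname{tr}G,\qquad\mathcal K_{22}=G^2,\qquad\|\mathcal K_{12}\|=\|X^\dagger G\|\prec N^{-3/2}.$$
Let $y=\mathcal K\tilde f=(X^\dagger\beta_2,-G\beta_2)$, so that $\mathcal Q=f^Ty$. We have
$$\|y_1\|\prec[\tilde f]_2/\sqrt N,\qquad\|y_2\|\prec[\tilde f]_2/N,\qquad\partial_{ij}y=-\mathcal GJ_{ij}y-\mathcal KJ_{ij}\beta.$$

**Fluctuations.** The first term of $\partial_{ij}y$ contributes at most
$$\|(\mathcal Gf)_1\|\|y_2\|+\|(\mathcal Gf)_2\|\|y_1\|\prec\epsilon$$
to $\|\nabla\mathcal Q\|_F$. The second term is the same with $f$ and $\tilde f$ exchanged. Thus $\mathcal Q-\mathbb E\mathcal Q\prec\sqrt q\,\epsilon$.

**Mean.** By (B.2), $\mathcal Q=\alpha_2^T\beta_2+\alpha^T\mathcal Ey$. By (B.6) and the formula for $\partial_{ij}y$,
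$$\mathcal Q=\alpha_2^T\beta_2-\mathfrak d(U(y))+r(y)+\ell(\mathcal K,\beta).$$
By Lemma B.2(i) and (B.3), the term $r(y)$ and the two terms containing $\mathcal K_{12}$ have expectation $O(\epsilon)$. Hence
$$\mathbb E\mathcal Q=\mathbb E\big[(1+\operatorname{tr}G)\,\alpha_2^T\beta_2+\operatorname{tr}G^2\,\alpha_1^T\beta_1\big]+O(\epsilon).$$
Let $t=\mathbb E\operatorname{tr}G^2\lesssim D/N^2$. Since $\|\nabla\operatorname{tr}G^2\|_F^2=16\operatorname{tr}G^5\prec D/N^5$, replacing $\operatorname{tr}G^2$ by $t$ costs $O(\sqrt D\,N^{-5/2}[f]_1[\tilde f]_1)=O(\epsilon)$. Parts (i) and (iii) of Lemma B.2 then give
$$\mathbb E\mathcal Q=\frac\kappa m\alpha_2^T\tilde\alpha_2+t\,\alpha_1^T\tilde\alpha_1+O(\epsilon).\tag{B.10}$$

**Identifying $t$.** Sum (B.10) over $f=\tilde f=(0,e_i)$, $i\in[p]$. We have $\operatorname{tr}(A^TR^2A)=1-(m+D)/\kappa$ and $\sum_i[(0,e_i)]_2^2\lesssim D/N^2$. Therefore
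$$t=\frac{\kappa D}{m^3}+t\Big(1-\frac{m+D}\kappa\Big)+O\Big(\frac{\sqrt D}{N^2}\Big).$$
It follows that $t=(1-\theta)\kappa^2/m^3+O(\sqrt D/N^2)$. Substituting this in (B.10) costs another $O(\epsilon)$. ∎

### B.4 Gaussian approximation

**Proposition B.4.** *Take at most $k$ pairs of nonzero deterministic vectors $a_j\in\mathbb R^N$, $y_j\in\mathbb R^p$. Suppose that all the $a_j$ coincide or all the $y_j$ coincide. Let $F_j=a_j^T(X^\dagger-BA^T)y_j$ and*
$$\Gamma_{jl}=\frac\kappa m(a_j^TBa_l)(y_j^TRy_l)-\frac{\theta\kappa^2}m\Big[(a_j^TB^2a_l)(y_j^TRAA^TRy_l)+(a_j^TB^2A^Ty_l)(a_l^TB^2A^Ty_j)\Big].$$
*Then $\Gamma\succeq0$, and for $\xi\sim\mathcal N(0,\Gamma)$,*
$$\sup_x|\mathbb P\{F\le x\}-\mathbb P\{\xi\le x\}|\lesssim(L^5/D)^{1/6}.$$

**Proof.** Let $\nu_j=\nu((0,y_j),(a_j,0))$.

**The variance is of order at least $\nu_j^2$.** For one pair $(a,y)$, put
$$x_1=\|\kappa Ba\|^2,\quad x_2=\kappa\|ABa\|^2,\quad w_1=\|A^TRy\|^2,\quad w_2=\kappa\|Ry\|^2,\quad\chi=\kappa a^TB^2A^Ty.$$
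We can write $\chi=(\kappa Ba)^T(A^TRy)=\kappa(ABa)^T(Ry)$. Hence
$$\chi^2\le\min(x_1w_1,x_2w_2)\le\sqrt{x_1w_2\,x_2w_1}\le\tfrac12(x_1w_2+x_2w_1).$$
Using the definition of the two norms and (B.1) in the last step,
$$\begin{aligned}m\Gamma_{jj}&=(x_1+x_2)(w_1+w_2)-\theta x_1w_1-\theta\chi^2\\&\ge(1-\theta)x_1w_1+\tfrac12(x_1w_2+x_2w_1)+x_2w_2\ \asymp\ N\nu_j^2.\end{aligned}$$
The same inequality, applied to linear combinations of the varying vectors, shows that $\Gamma\succeq0$.

**The Stein kernel.** Use (B.7) with $f=(0,y_j)$ and $\tilde f=(a_j,0)$, so that $\alpha=(A^TRy_j,-\frac\kappa mRy_j)$. It reads $F_j=-\mathfrak d(U_j)+r_j$, with $r_j\prec\sqrt{q/D}\,\nu_j$. By (A.2), the identity of Lemma A.1 holds with $\tau_{jl}=-\langle U_j,\nabla F_l\rangle$. By (B.5) and $\Pi X^\dagger=0$,
$$\tau_{jl}=(a_j^TX^\dagger X^{\dagger T}a_l)(\alpha_1^TX^\dagger y_l)+(-a_j^TX^\dagger Gy_l)(\alpha_1^T\Pi a_l)+(-\alpha_2^TGy_l)(a_j^T\Pi a_l).$$
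Abbreviate $[a]_i=[(a,0)]_i$ and $[y]_i=[(0,y)]_i$. Each of the six factors is $\prec$ its scale in the table below. It differs from the listed value by $\prec\sqrt{q/D}$ times that scale.

| Factor | Value | Scale | Source |
|---|---|---|---|
| $a_j^TX^\dagger X^{\dagger T}a_l$ | $\frac1ma_j^T(\kappa B-\theta\kappa^2B^2)a_l$ | $[a_j]_2[a_l]_2$ | Lemma B.3 |
| $\alpha_1^TX^\dagger y_l$ | $y_j^TRAA^TRy_l$ | $[y_j]_1[y_l]_1$ | Lemma B.2(iii) |
| $-a_j^TX^\dagger Gy_l$ | $-\frac{\theta\kappa^2}{m^2}a_j^TB^2A^Ty_l$ | $[a_j]_2[y_l]_2$ | Lemma B.3 |
| $\alpha_1^T\Pi a_l$ | $m\,a_l^TB^2A^Ty_j$ | $[y_j]_1[a_l]_1$ | Lemma B.2(iii) |
| $-\alpha_2^TGy_l$ | $\frac{\kappa^2}{m^2}y_j^TR^2y_l$ | $[y_j]_2[y_l]_2$ | Lemma B.2(iii) |
| $a_j^T\Pi a_l$ | $m\,a_j^TBa_l$ | $[a_j]_1[a_l]_1$ | (B.8) |

In each of the three products, the scales multiply to at most $\nu_j\nu_l$. The products of the values sum to $\Gamma_{jl}$, because $RAA^TR+\kappa R^2=R$. Thus $\tau_{jl}-\Gamma_{jl}\prec\sqrt{q/D}\,\nu_j\nu_l$.

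**Conclusion.** We may assume $4L\le c_0D$, as the bound is otherwise trivial. Take $q=4L$. The maximum of at most $k^2$ variables then has $L^q$ norm at most $e$ times the largest individual norm. After dividing $F_j$ by $\sqrt{\Gamma_{jj}}\gtrsim\nu_j$, Lemma A.1 applies with $\Delta\lesssim\sqrt{L/D}$. ∎

## C Least-squares for GMM

### C.1 Proof of Theorem 3.1

**Centering.** Let the columns of $O\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Put $Y=\mathbf YO$, $A_0=MY$ and $\bar z=\mathbf Z\mathbf 1/n$. The matrix $\mathbf ZO$ is standard Gaussian and independent of $\bar z\sim\mathcal N(0,I/n)$. Minimizing over $b$ first gives
$$\widehat W=Y(A_0+\mathbf ZO)^\dagger,\qquad\widehat b=\pi-\widehat W(M\pi+\bar z).$$
Since $YY^T=nP$, we have $A_0A_0^T=nS$ and $\kappa T^{-1}Y=Y(A_0^TA_0+\kappa I)$. Thus
$$\kappa Y(A_0^TA_0+\kappa I)^{-1}=TY.\tag{C.1}$$

**Applying Appendix B.** For $v\in\mathbb R^k$, make the following choices.

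- If $d<n-1$, take $X=\mathbf XO$, $A=A_0$, $f_v=(Y^Tv,0)$ and $i=2$.
- If $d>n-1$, take $X=(\mathbf XO)^T$, $A=A_0^T$, $f_v=(0,Y^Tv)$ and $i=1$.

In both cases block $i$ has dimension $d$, and
$$\widehat W^Tv=(\mathcal Gf_v)_i,\qquad W^{\star T}v=(\mathcal Mf_v)_i.$$
By (B.9) and (C.1), $v^T\Sigma^\star_{w,w}v'$ equals $\mathcal Q^\star(f_v,f_{v'})$ in the first case. In the second case it equals $-f_v^T\mathcal Mf_{v'}=\frac\kappa mv^TYRY^Tv'$. In both cases it follows that
$$\|v\|_\star\asymp[f_v]_i.\tag{C.2}$$

The second bound of the theorem is now Lemma B.2(iii). The third is Lemma B.3 in the first case and (B.8) in the second. The first follows from
$$\widehat b-b^\star=-(\widehat W-W^\star)M\pi-\widehat W\bar z,$$
because independence and Lemma B.1 give
$$v^T\widehat W\bar z\prec\sqrt{q/n}\,\|v\|_\star\le\sqrt{q/D}\,\|v\|_\star.\tag{C.3}$$
∎

### C.2 Proof of Theorem 3.2

We may assume $q:=4L\le c_0D$. As in Proposition B.4, maxima over pairs of classes then cost only a constant factor.

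By (C.2), $\|v\|_\star>0$ for nonconstant $v$. So we can define $v_{cj}=(e_j-e_c)/\|e_j-e_c\|_\star$ for $j\ne c$. The score vector of the test point $\mu_c+z$ is $\pi+\widehat W\bar\mu_c+\widehat W(z-\bar z)$. For $g\sim\mathcal N(0,\Sigma^\star_{w,w})$, let
$$\Phi_c(x)=\mathbb P\{v_{cj}^Tg+x_j\le0\ \text{ for all }j\ne c\},\qquad\widetilde P_c=1-\Phi_c\Big(\big(v_{cj}^T(\pi+\widehat W\bar\mu_c)\big)_{j\ne c}\Big).$$

**Replacing the test-noise covariance.** Given the training set, $(v_{cj}^T\widehat W(z-\bar z))_j$ is Gaussian with covariance $(v_{cj}^T\Sigma_{w,w}v_{cl})_{j,l}$ and mean $(-v_{cj}^T\widehat W\bar z)_j$. Apply Lemma A.1 conditionally. Theorem 3.1 and (C.3) give $\mathbb E\Delta\lesssim\sqrt{L/D}$. By Jensen's inequality,
$$\mathbb E|\mathbb P_{e|c}-\widetilde P_c|\lesssim(L^5/D)^{1/6}.\tag{C.4}$$

**Computing the expectation.** Apply Proposition B.4 to $F_j=v_{cj}^T(\widehat W-W^\star)\bar\mu_c$. The pairs $(a_j,y_j)$ are $(Y^Tv_{cj},\bar\mu_c)$ if $d<n-1$, and $(\bar\mu_c,Y^Tv_{cj})$ if $d>n-1$. By (C.1),
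$$\kappa^\ell Y(A_0^TA_0+\kappa I)^{-\ell}Y^T=nT^\ell P\quad(\ell=1,2),\qquad\kappa Y(A_0^TA_0+\kappa I)^{-2}A_0^T\bar\mu_c=\zeta_c.$$
Hence the covariance in that proposition is $(v_{cj}^T\Gamma_cv_{cl})_{j,l}$. The same computation for a general $v$ shows that $\Gamma_c\succeq0$. If $\bar\mu_c=0$, then $F$ and $\Gamma_c$ vanish and no approximation is needed.

The bound of Proposition B.4 is uniform over thresholds, so it survives averaging over the independent vector $g$. Since $\pi+W^\star\bar\mu_c=b^\star+\Sigma^\star_{w,\mu}e_c$, we get
$$|\mathbb E\widetilde P_c-\mathbb P^\star_{e|c}|\lesssim(L^5/D)^{1/6}.\tag{C.5}$$
Together, (C.4) and (C.5) prove the first claim.

**Concentration of the total error.** For the second claim, it suffices to show that $\Psi=\sum_c\rho_c\widetilde P_c$ has variance $O(\varrho L/D)$.

The Gaussian vector defining $\Phi_c$ is nondegenerate, so $\Phi_c$ is smooth. Its partial derivatives are nonpositive, and (A.3) gives $\sum_j|\partial_j\Phi_c|\lesssim\sqrt L$. Let $\hat f_c=\sum_j(\partial_j\Phi_c)f_{v_{cj}}$, with the derivatives evaluated at the random argument above. Let $\phi_c$ be $\bar\mu_c$ placed in block $i$. By (B.5),
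$$\nabla\Psi=\sum_c\rho_c\Big[(\mathcal G\hat f_c)_2(\mathcal G\phi_c)_1^T+(\mathcal G\phi_c)_2(\mathcal G\hat f_c)_1^T\Big].$$
For $l=1,2$, put
$$H_l=\max_c\|(\mathcal G\hat f_c)_l\|,\qquad V_l=\Big\|\sum_c\rho_c(\mathcal G\phi_c)_l(\mathcal G\phi_c)_l^T\Big\|.$$
The inequality $\|EF^T\|_F\le\|E\|_F\|F\|$ gives $\|\nabla\Psi\|_F^2\le2(H_2^2V_1+H_1^2V_2)$.

We have $H_l\lesssim\sqrt L\max_{c,j}\|(\mathcal Gf_{v_{cj}})_l\|$, which we bound using Lemma B.1, (B.3) and (C.2). For $V_l$, we use $n\lesssim\kappa$ to write
$$\sum_c\rho_c\bar\mu_c\bar\mu_c^T\preceq\frac{C\varrho}n(nS+\kappa I).$$

*Case $d<n-1$.* Here $\|H_2\|_4\lesssim\sqrt L$, $\|H_1\|_4\lesssim N\sqrt{L/D}$ and $nS+\kappa I=R^{-1}$. From $G\preceq\Lambda R$ we get $V_1\lesssim\Lambda\varrho/n$ and $V_2\lesssim\Lambda\|G\|\varrho/n$. Therefore
$$\mathbb E\|\nabla\Psi\|_F^2\lesssim\frac{\varrho L}n\Big(1+\frac ND\Big)\lesssim\frac{\varrho L}D.$$

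*Case $d>n-1$.* Here $\|H_1\|_4\lesssim\sqrt L$, $\|H_2\|_4\lesssim\sqrt{L/N}$ and $nS+\kappa I\preceq2X^TX+(2\|Z\|^2+\kappa)I$. Since $X\Pi=0$ and $XX^\dagger=I$, we get $V_1\lesssim(\|Z\|^2+\kappa)\varrho/n$ and $V_2\lesssim\Lambda\varrho/n$. Therefore $\mathbb E\|\nabla\Psi\|_F^2\lesssim\varrho L/n\le\varrho L/D$.

Inequality (A.1) with $q=2$ completes the proof. ∎

## D Comparison with the fixed-$k$ formula

In this section $d<n-1$. By (C.1), $\Sigma^\star_{w,w}=Y\psi(A^TA)Y^T$ and $\Sigma^0_{w,w}=Y\psi_0(A^TA)Y^T$, where
$$\psi(\lambda)=\frac{\kappa(\lambda+(1-\theta)\kappa)}{m(\kappa+\lambda)^2},\qquad\psi_0(\lambda)=\frac{n(\lambda+\gamma n)}{(n-d)(n+\lambda)^2}.\tag{D.1}$$
From the definitions, and from $nS\succeq n_c\bar\mu_c\bar\mu_c^T$,
$$0\preceq\Gamma_c\preceq\frac nmh_cTP\preceq\frac{h_c}{1-\theta}\Sigma^\star_{w,w},\qquad h_c\le\frac1{n_c}.\tag{D.2}$$
Finally, (3.1) gives
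$$n-1-\kappa=\sum_i\frac{\lambda_i}{\kappa+\lambda_i}=\operatorname{tr}(I-T)\le k-1,\qquad0\le d-D\le2\operatorname{tr}(I-T).\tag{D.3}$$

### D.1 Proof of Proposition 3.3

**Part (i).** By (D.3), $D\asymp n$ uniformly in $M$. Theorem 3.2 with $\rho=e_c$ and $\varrho\le k$ gives $\mathbb E|\mathbb P_{e|c}-\mathbb P^\star_{e|c}|\to0$ uniformly. It remains to compare $\mathbb P^\star_{e|c}$ with $\mathbb P^0_{e|c}$.

By (D.3), the ratios $\kappa/n$, $m/(n-d)$ and $(1-\theta)/\gamma$ are $1+O(k/n)$. By (D.1) and (D.2),
$$(1-Ck/n)\Sigma^0_{w,w}\preceq\Sigma^\star_{w,w}+\Gamma_c\preceq(1+Ck/n)\Sigma^0_{w,w}.$$
By Lemma A.1, replacing the covariance in (3.4) by $\Sigma^0_{w,w}$ changes the probability by $O((kL^2/n)^{1/3})$.

Next, let $W^0=PM^T(S+I)^{-1}$. The two mean score vectors differ by
$$(W^\star-W^0)\bar\mu_c=W^0\,(n-\kappa)R\bar\mu_c .$$
Since $\psi_0(\lambda)\ge\lambda/(n+\lambda)^2$, we have $\Sigma^0_{w,w}\succeq W^0W^{0T}$. The Gaussian vector can therefore be written as $W^0z+g'$, with $z\sim\mathcal N(0,I_d)$ independent of $g'$. Changing the mean amounts to translating $z$ by $(n-\kappa)R\bar\mu_c$. The cost in total variation is at most
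$$(n-\kappa)\|R\bar\mu_c\|\le k\sqrt{h_c/\kappa}\lesssim k^{3/2}/n\to0.$$

**Part (ii).** Choose $k/4$ mutually orthogonal planes in $\mathbb R^d$. In each plane, place two means of the first type, $\pm\sqrt{k/2}\,(1,0)$, and two of the second type, $\pm\sqrt{k/2}\,(2,1)$. Then $M\pi=0$, and $S$ equals $\begin{bmatrix}5&2\\2&1\end{bmatrix}$ on each plane.

For a test point of class $c$, the predicted mean score of class $j$ is
$$\frac1k+\frac1k\mu_j^T(S+\omega I)^{-1}\mu_c.$$
Here $\omega=\kappa/n\in[\eta/2,1]$ in (3.4), and $\omega=1$ in the fixed-$k$ formula. Subtract $1/k$ and multiply by $2(\omega^2+6\omega+1)$. The scores become:

| Test class | Own class | Its negative | Other type, same plane | Other planes |
|---|---|---|---|---|
| First type | $\omega+1$ | $-(\omega+1)$ | $\pm2\omega$ | $0$ |
| Second type | $5\omega+1$ | $-(5\omega+1)$ | $\pm2\omega$ | $0$ |

So each class of the first type has one competitor at margin
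$$\frac{1-\omega}{2(\omega^2+6\omega+1)},$$
and all other margins are bounded below by a positive constant. By (D.1) and (D.2), both predicted covariances are at most $CP$, so all score differences have variance $O(1/k)$. The constant margins therefore contribute at most $ke^{-c_0k}\to0$ to any class-wise error.

For $\omega=1$, the remaining margin is zero. The predicted error tends to $1/2$ on half of the classes and to zero on the others. Hence $\mathbb P^0_e\to1/4$.

For $\omega=\kappa/n$, each plane contributes an eigenvalue $\lambda_i\ge5n$ to (D.3), so $1-\omega\ge k/(8n)$. The remaining margin is then at least $c_0k^{3/2}/n$ standard deviations. Hence $\sum_c\pi_c\mathbb P^\star_{e|c}\le\frac12Q(c_0k^{3/2}/n)+o(1)$. Since $D\ge d-k/2\ge d/2$, Theorem 3.2 transfers this bound to $\mathbb P_e$. ∎

### D.2 Proof of Proposition 3.4

Let $\varepsilon=\max_c|k\pi_c-1|$. It is zero for balanced counts, and $O_P(\sqrt{kL/n})$ for i.i.d. labels by Bernstein's inequality. After conditioning on the labels, it suffices to treat deterministic counts with
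$$\varepsilon L^2\to0,\qquad\varepsilon^2nL/(kd)\to0.$$
Since $\operatorname{tr}S\le\mu^2\le d$, (3.2) gives $D\asymp d$. Also $\varrho\le2$ eventually. By Theorem 3.2, we only need to evaluate $\mathbb P^\star_{e|c}$, uniformly in $c$. Put
$$t=\frac\kappa{\kappa+n\mu^2/k},\qquad s^2=\frac n{mk}t(1-\theta t),\qquad u=\frac{1-t}s=\mu^2\sqrt{\frac{m/\kappa}{\mu^2+(1-\theta)k\kappa/n}}.$$
Since $1-\theta\asymp\gamma$, we have $u\asymp u_{\rm LS}$.

**Margins.** On $\mathbf 1^\perp$, the eigenvalues of $P$ lie in $[(1-\varepsilon)/k,(1+\varepsilon)/k]$, and $T$ is a function of $P$. On this subspace, in operator norm,
$$\Sigma^\star_{w,w}=s^2(I+O(\varepsilon)),\qquad I-T=(1-t)(I+O(\varepsilon)).$$
Using $s^2\gtrsim td/(nk)$, the mean margin of class $c$ over class $j$ is
$$(e_c-e_j)^T\big(\pi+(I-T)(e_c-\pi)\big)=(1-t)(1+O(\varepsilon))+t(\pi_c-\pi_j)=s\big[u(1+O(\varepsilon))+o(L^{-1/2})\big].$$

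**The extra covariance.** We have $h_c=\frac{\mu^2}\kappa(e_c-\pi)^TT(e_c-\pi)\lesssim k(1-t)/n$. Also $k(1-t)=kus\lesssim u\sqrt{k(1-\theta t)}$. By (D.2), $1-\theta t\gtrsim d/n$ and $k\le d$,
$$\frac{\|\Gamma_c\|}{s^2}\lesssim\frac{k(1-t)}{n(1-\theta t)}\lesssim\min\Big(1,\frac u{\sqrt n}\Big).$$

**Conclusion.** Passing to subsequences, we may assume that $u/\sqrt L\to\infty$ or that $u=O(\sqrt L)$. In the first case, a union bound shows that both $\mathbb P^\star_{e|c}$ and the claimed formula tend to zero.

In the second case, $\operatorname{tr}(I-T)\lesssim k(1-t)=O(\sqrt{dL})$. By (D.3), the ratios $\kappa/n$, $m/(n-d)$ and $(1-\theta)/\gamma$ are $1+O(\sqrt{L/d})$. Hence $u=u_{\rm LS}+o(L^{-1/2})$.

After division by $s$, the $k-1$ margins thus have means $u_{\rm LS}+o(L^{-1/2})$ and covariance $I+\mathbf 1\mathbf 1^T+o(L^{-2})$, entrywise. Lemma A.1 removes the covariance error, and (A.3) removes the error in the means. Since $(G_0+G_j)_{j\in[k-1]}$ has covariance $I+\mathbf 1\mathbf 1^T$, the proposition follows. ∎
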